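\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\DG}{\Delta_{(i)}/G/1}
\newcommand{\dconv}{\stackrel{\mathrm d}{\rightarrow}}

\title{A short proof of the heavy-traffic limit for finite-pool queues\\
with finite-variance service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\DG$ queue, in which $n$ customers visit a single server at
i.i.d.\ times. Bet showed that the rescaled queue length converges to a
reflected Brownian motion with parabolic drift if the load at time zero is
critical, the service times have finite variance, and the arrival density is
maximal and differentiable at zero. We give a short proof of this theorem, with
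a misprint in the sign of the drift corrected. The only functional limit
theorem we use is Donsker's theorem for i.i.d.\ sums, from which the result
follows through three elementary deterministic lemmas. The only regularity
required of the arrival distribution function is a second-order expansion at
zero.
\end{abstract}

\section{Introduction}

A clinic with a fixed list of patients, or a gate serving a single flight,
draws its customers from a pool that is not replenished. Such a system
eventually empties for good, so its performance is a question about finite
times. The basic model is the $\DG$ queue: each of $n$ customers picks an
arrival time independently from one distribution, and a single server attends
to them in order of arrival.

This paper concerns the regime in which $n$ is large and the initial arrival
rate equals the service rate. For a critical queue with renewal input, the
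classical theorem of Iglehart and Whitt \cite{IW70} gives a reflected Brownian
motion in the limit. With a finite pool the arrival rate changes over time, and
the Brownian motion acquires a parabolic drift.

Diffusion approximations for queues with a varying arrival rate go back to
Newell \cite{Newell}, and rigorous versions for Markovian queues are due to
Mandelbaum and Massey \cite{MM}. Large finite pools were analysed by Louchard
\cite{Louchard}, by Honnappa, Jain and Ward \cite{HJW}, and by Glynn and
Honnappa \cite{GH}. Bet, van der Hofstad and van Leeuwaarden \cite{BHL} proved
the limit with parabolic drift for exponential arrival times, using a
martingale Functional Central Limit Theorem (FCLT). Bet \cite{Bet} then found a
simpler proof that covers general arrival times and service times of finite
variance. It is the simplest earlier proof in that generality known to us.
The strong approximations of Chakraborty and Honnappa \cite{CH} offer another
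route, but they assume exponential moments and rest on the
Koml\'os--Major--Tusn\'ady theorems.

The proof in \cite{Bet} works with counting processes. It establishes an FCLT
for the arrivals through the Lindeberg--Feller theorem and a fourth-moment
tightness estimate. It then proves a strong law and a Glivenko--Cantelli
theorem for the arrivals, and deduces a fluid limit for the busy time. These
results are combined with the renewal FCLT by means of a random time change and
the Skorokhod problem.

We work instead with the epochs at which the $k$-th customer arrives and
departs. Both are explicit functions of two independent random walks. We apply
Donsker's theorem to the walks at the outset, and the rest is a short
calculation along a single sample path. No finite-dimensional distributions,
tightness estimates or fluid limits have to be computed, and the busy time is
not needed to find the queue length.

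The individual devices are classical. Breiman \cite{Breiman} and Brillinger
\cite{Brillinger} studied the empirical process by writing order statistics as
ratios of exponential sums. Closest to our starting point is Honnappa
\cite{Honnappa}, who combined that representation with Lindley's recursion
\cite{Lindley} to obtain large deviations for the workload of the $\DG$ queue.
Passing Donsker's theorem through the formula for departure epochs is familiar
from Glynn and Whitt \cite{GW}, and the passage from epochs to counts is the
inversion argument of Iglehart and Whitt \cite{IW71} and Vervaat
\cite{Vervaat}. The last two steps amount to a pathwise form of the standard
single-server heavy-traffic theorem, see \cite[Chapter 9]{Whitt}. Our
contribution is to assemble these devices into a short proof of Bet's theorem.
We prove each of them in the form needed.

Section \ref{sec:model} sets up the model and states the theorem, which is
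proved in Section \ref{sec:proof}. Section \ref{sec:little} recovers the sample
path Little's Law and the limit of the free process from \cite{Bet}, and
Section \ref{sec:conclusions} concludes.

\section{The model and the main result}\label{sec:model}

Let $T_1,\dots,T_n$ be positive i.i.d.\ arrival times with distribution
function $F$ and order statistics $T_{(1)}\le\dots\le T_{(n)}$. Independently
of these, let $S,S_1,S_2,\dots$ be non-negative i.i.d.\ random variables with
variance $\sigma^2<\infty$. The $k$-th customer to arrive needs $S_k/n$ units
of time for service. The system starts empty, customers are served in order of
arrival, and the server works whenever a customer is present.

We impose the \emph{heavy-traffic condition} that, for some $\lambda>0$ and
$\kappa\in\mathbb R$,
\begin{equation}\label{eq:HT}
F(t)=\lambda t+\frac{\kappa}{2}t^2+o(t^2)\quad\text{as }t\downarrow0,
\qquad\text{and}\qquad \lambda\,\E[S]=1.
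\end{equation}
If $F$ has a density $f_T$ with a right derivative at zero, as in \cite{Bet},
then integrating $f_T(t)=f_T(0)+f_T'(0)t+o(t)$ gives this expansion with
\[
\lambda=f_T(0),\qquad \kappa=f_T'(0).
\]

Let $Q^n(t)$ be the number of arrivals minus the number of departures in
$[0,t]$, and set
\[
\hat Q^n(t):=n^{-1/3}Q^n(tn^{-1/3}).
\]
For a function $g$ with $g(0)=0$, the reflection of $g$ at zero is
\[
\phi(g)(t):=g(t)-\inf_{0\le s\le t}g(s).
\]

\begin{theorem}[Heavy-traffic limit of the queue length]\label{th:main}
Assume \eqref{eq:HT} and $\sigma^2<\infty$. Then
$\hat Q^n\dconv\phi(\hat X)$ in $(\mathcal D,J_1)$ as $n\to\infty$, where
\begin{equation}\label{eq:X}
\hat X(t):=B_1(\lambda t)-\frac{\sigma}{\E[S]^{3/2}}B_2(t)+\frac{\kappa}{2}t^2
\end{equation}
for independent standard Brownian motions $B_1$ and $B_2$.
\end{theorem}

\paragraph{Notation.}
We write $(\mathcal D,J_1)$ for the c\`adl\`ag functions on $[0,\infty)$ with
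the Skorokhod topology, and $\mathcal C$ for the continuous functions with the
topology of uniform convergence on compact sets. Uniform convergence on compact
sets implies $J_1$ convergence. Throughout,
\[
r:=n^{1/3}.
\]

\paragraph{The time unit.}
It suffices to treat $\lambda=\E[S]=1$. Indeed, multiplying all $T_i$ and $S_i$
by $\lambda$ turns $\hat Q^n(t)$ into $\hat Q^n(t/\lambda)$ and
$(\lambda,\kappa,\sigma)$ into $(1,\kappa/\lambda^2,\lambda\sigma)$. By Brownian
scaling, $\hat X(\cdot/\lambda)$ has the law of \eqref{eq:X} with these new
parameters. All proofs below use this normalization.

\paragraph{The arrival and departure epochs.}
Measure time in units of $1/n$. The $k$-th customer then arrives at
$a_k:=nT_{(k)}$ and departs at
\begin{equation}\label{eq:lindley}
d_k=\max\{a_k,d_{k-1}\}+S_k,\qquad\text{where } a_0=d_0:=0.
\end{equation}
For $0=x_0\le x_1\le\dots\le x_n$, let $N_x(u):=\#\{1\le k\le n: x_k\le u\}$.
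With this notation,
\begin{equation}\label{eq:Q}
\hat Q^n(t)=\frac{N_a(r^2t)-N_d(r^2t)}{r}.
\end{equation}

\paragraph{The two random walks.}
Let $E_1,E_2,\dots$ be i.i.d.\ exponential variables of mean one, independent
of the service times, and put
\[
\Gamma_k:=E_1+\dots+E_k,\qquad V_k:=S_1+\dots+S_k,\qquad \Gamma_0=V_0:=0.
\]
The vector $(\Gamma_1,\dots,\Gamma_{n+1})$ has density $e^{-y_{n+1}}$ on
$\{0<y_1<\dots<y_{n+1}\}$. Hence, given $\Gamma_{n+1}$, the vector
$(\Gamma_k/\Gamma_{n+1})_{k=1}^n$ is uniform on $\{0<u_1<\dots<u_n<1\}$, which
is the law of an ordered uniform sample. The quantile function
$F^{-1}(u):=\inf\{t\ge0:F(t)\ge u\}$ is non-decreasing and maps a uniform
variable to one with distribution function $F$. Without changing the law of the
$n$-th queue, we may therefore take
\begin{equation}\label{eq:a}
a_k=nF^{-1}(\Gamma_k/\Gamma_{n+1}),\qquad 0\le k\le n.
\end{equation}

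\paragraph{Comparison with known results.}
Theorem \ref{th:main} is \cite[Theorem 1]{Bet}, with three differences in the
statement. First, we do not need the assumption that $f_T$ is maximal at zero,
which forces $\kappa\le0$.

Second, the drift is printed as $-f_T'(0)t^2/2$ in \cite[(2.11)]{Bet}. That
sign is a misprint. The text of \cite{Bet} describes the drift as negative, and
its Taylor expansion (2.30) yields $+f_T'(0)t^2/2$, as in \eqref{eq:X}. For
exponential arrival times, \eqref{eq:X} has drift $-\lambda^2t^2/2$ and variance
$(\lambda+\lambda^3\sigma^2)t=\lambda^3\E[S^2]t$, in agreement with
\cite[Theorem 1]{BHL}.

Third, \cite{Bet} counts departures by evaluating the renewal process of the
service times at the cumulative busy time. This is exactly the number of
departures when service times are positive. Remark \ref{rem:zero} shows that
the convention is immaterial also when $\mathbb P(S=0)>0$.

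\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Overview of the proof}

Suppose that for each $n$ we are given real numbers
$0=x_0\le x_1\le\dots\le x_n$, whose dependence on $n$ we suppress. We say that
$x$ has \emph{profile} $\xi\in\mathcal C$ if, for every $K>0$, as $n\to\infty$,
\begin{equation}\label{eq:profile}
x_k=k+r\,\xi(k/r^2)+o(r)\qquad\text{uniformly in }0\le k\le Kr^2.
\end{equation}
Note that $Kr^2\le n$ for large $n$, and that necessarily $\xi(0)=0$.

Donsker's theorem will supply profiles for $\Gamma$ and $V$. From these,
Lemma \ref{lem:arr} computes the profile of $a$, and Lemma \ref{lem:dep} that
of $d$. Lemma \ref{lem:inv} shows that \eqref{eq:Q} converges to the difference
between the profiles of $d$ and $a$. The three lemmas are deterministic. In
their proofs $K$ is fixed, and all error terms are uniform in $k\le Kr^2$ or in
$t\le K$.

We quote two textbook theorems.
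\begin{itemize}
\item \emph{Donsker's theorem} \cite[Theorem 2.4.20]{KS}. Let $(Z_k)_{k\ge0}$
be a random walk started at zero whose i.i.d.\ steps have mean zero and
variance $s^2<\infty$. As $r\to\infty$, the polygonal line through the points
$(k/r^2,Z_k/r)$ converges in distribution in $\mathcal C$ to $s$ times a
standard Brownian motion. (The usual statement has integer $r^2$. The general
case differs by scale factors that tend to one.)
\item \emph{Skorokhod's representation theorem}
\cite[Theorem 6.7]{Billingsley}. If $Y_n\dconv Y$ in a separable metric space,
then some probability space carries random elements $Y_n'$ and $Y'$, with the
laws of $Y_n$ and $Y$, such that $Y_n'\to Y'$ almost surely.
\end{itemize}

\subsection{The arrival epochs}

The parabola comes from the second-order term of $F^{-1}$.

\begin{lemma}[Profile of the arrivals]\label{lem:arr}
Assume \eqref{eq:HT} with $\lambda=1$. Suppose that $\Gamma$ has profile
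$\gamma$ and that $\Gamma_n<\Gamma_{n+1}=n+o(r^2)$. Then $a$, given by
\eqref{eq:a}, has profile $\alpha(t)=\gamma(t)-\kappa t^2/2$.
\end{lemma}

\begin{proof}
For a constant $c$ we have $F(u+cu^2)=u+(c+\kappa/2)u^2+o(u^2)$. For small
$u>0$ this is greater than $u$ if $c>-\kappa/2$, and less than $u$ if
$c<-\kappa/2$. Since $F$ is non-decreasing,
\[
F^{-1}(u)=u-\frac{\kappa}{2}u^2+o(u^2)\qquad\text{as }u\downarrow0.
\]
Put $u_k:=\Gamma_k/\Gamma_{n+1}$. As $n/\Gamma_{n+1}=1+o(1/r)$ and
$\Gamma_k=k+O(r)=O(r^2)$, we get
\[
u_k=O(1/r),\qquad nu_k=\Gamma_k+o(r),\qquad
nu_k^2=\frac{(k+O(r))^2}{r^3}=r\,(k/r^2)^2+O(1).
\]
Therefore $a_k=nF^{-1}(u_k)=\Gamma_k-\frac{\kappa}{2}\,r\,(k/r^2)^2+o(r)$,
which is the claim.
\end{proof}

\subsection{The departure epochs}

The reflection comes from the maximum in \eqref{eq:lindley}.

\begin{lemma}[Profile of the departures]\label{lem:dep}
If $a$ has profile $\alpha$ and $V$ has profile $v$, then $d$, given by
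\eqref{eq:lindley}, has profile $\delta=\alpha+\phi(v-\alpha)$.
\end{lemma}

\begin{proof}
Subtracting $V_k$ from \eqref{eq:lindley} gives
$d_k-V_k=\max\{a_k-V_{k-1},\,d_{k-1}-V_{k-1}\}$. Thus, with $V_{-1}:=0$,
\[
d_k=V_k+\max_{0\le j\le k}(a_j-V_{j-1}).
\]
The functions $\alpha$ and $v$ are uniformly continuous on $[0,K]$. Hence
$a_j-V_{j-1}=r\,(\alpha-v)(j/r^2)+o(r)$, and the maximum of $\alpha-v$ over the
points $j/r^2$, $0\le j\le k$, is within $o(1)$ of its maximum over
$[0,k/r^2]$. So $d$ has profile
\[
v(t)+\max_{0\le s\le t}(\alpha-v)(s)=\alpha(t)+\phi(v-\alpha)(t).\qedhere
\]
\end{proof}

\subsection{From epochs to counting processes}

The last lemma is the inversion argument of \cite{IW71,Vervaat}.

\begin{lemma}[Inversion]\label{lem:inv}
If $x$ has profile $\xi$, then for every $K>0$,
\[
N_x(r^2t)=r^2t-r\,\xi(t)+o(r)\qquad\text{uniformly in }0\le t\le K.
\]
\end{lemma}

\begin{proof}
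Let $m:=N_x(r^2t)$ and $\ell:=\lfloor(K+1)r^2\rfloor$. For large $n$ we have
$\ell\le n$ and $x_\ell=\ell+O(r)>Kr^2$. Hence $m<\ell$ and
\[
x_m\le r^2t<x_{m+1}.
\]
By \eqref{eq:profile} and the uniform continuity of $\xi$ on $[0,K+1]$, both
bounds equal $m+r\,\xi(m/r^2)+o(r)$. So $m=r^2t-r\,\xi(m/r^2)+o(r)$. In
particular $m/r^2=t+O(1/r)$, and thus $\xi(m/r^2)=\xi(t)+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:end}

Let $\gamma_n$ and $v_n$ be the polygonal lines through the points
$(k/r^2,(\Gamma_k-k)/r)$ and $(k/r^2,(V_k-k)/r)$, $k\ge0$. They are independent,
and $\E[(\Gamma_{n+1}-n)^2]=n+2=o(r^4)$. By Donsker's theorem and the symmetry
of Brownian motion,
\begin{equation}\label{eq:donsker}
\Big(\gamma_n,\;v_n,\;\frac{\Gamma_{n+1}-n}{r^2}\Big)\dconv(-B_1,\,-\sigma B_2,\,0)
\qquad\text{in }\mathcal C\times\mathcal C\times\mathbb R.
\end{equation}
By Skorokhod's representation theorem we may assume that this convergence is
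almost sure. On the new probability space we read off the walks $\Gamma$ and
$V$ from the vertices of $\gamma_n$ and $v_n$, separately for each $n$, and
build the $n$-th queue from them by \eqref{eq:a} and \eqref{eq:lindley}. This
preserves its law, and the third coordinate in \eqref{eq:donsker} still equals
$(\Gamma_{n+1}-n)/r^2$ almost surely.

With probability one, then, $\Gamma$ has profile $-B_1$, $V$ has profile
$v=-\sigma B_2$, and $\Gamma_{n+1}=n+o(r^2)$. By Lemma \ref{lem:arr}, $a$ has
profile $\alpha(t)=-B_1(t)-\kappa t^2/2$, so that $v-\alpha=\hat X$. By
Lemma \ref{lem:dep}, $d$ has profile $\delta=\alpha+\phi(\hat X)$. Applying
Lemma \ref{lem:inv} to both terms of \eqref{eq:Q} gives
\[
\hat Q^n(t)\to\delta(t)-\alpha(t)=\phi(\hat X)(t)
\]
uniformly on compact sets, almost surely. This implies convergence in
distribution in $(\mathcal D,J_1)$. \qed

\section{Sample path Little's Law}\label{sec:little}

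The same profiles determine the other processes studied in \cite{Bet}. Let
$W^n(t)$ be the virtual waiting time, that is, the time needed to clear the
work present at time $t$. Let $I^n(t)$ be the idle time of the server in
$[0,t]$. Define
\[
\hat W^n(t):=n^{2/3}W^n(tn^{-1/3}),\qquad
\hat I^n(t):=n^{2/3}I^n(tn^{-1/3}),\qquad
\hat X^n:=\hat Q^n-\lambda\hat I^n.
\]
Here $\hat X^n$ is the rescaled \emph{free process} of \cite[(2.26)]{Bet}. The
next result contains Theorems 2 and 4 of \cite{Bet}, again with the sign of the
drift corrected.

\begin{theorem}[Little's Law and the free process]\label{th:little}
Assume \eqref{eq:HT} and $\sigma^2<\infty$. Then, as $n\to\infty$,
\[
(\hat Q^n,\,\lambda\hat W^n,\,\hat X^n)\dconv
(\phi(\hat X),\,\phi(\hat X),\,\hat X)\qquad\text{in }(\mathcal D,J_1)^3.
\]
\end{theorem}

\begin{proof}
The change of time unit in Section \ref{sec:model} multiplies waiting and idle
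times by $\lambda$. We may thus take $\lambda=1$ and work on the probability
space of Section \ref{sec:end}. Let $m:=N_a(r^2t)$. By time $r^2t$ the server
has received $V_m$ units of work, which it finishes at time $d_m$. Hence
\[
r\hat W^n(t)=\max\{d_m-r^2t,\,0\},\qquad
r\hat I^n(t)=r^2t-V_m+r\hat W^n(t).
\]
Lemma \ref{lem:inv} gives $m=r^2t-r\alpha(t)+o(r)$. Inserting this in
\eqref{eq:profile} for $d$ and for $V$, we find
\[
d_m-r^2t=r\,\phi(\hat X)(t)+o(r),\qquad V_m-r^2t=r\hat X(t)+o(r).
\]
So, almost surely and uniformly on compact sets, $\hat W^n\to\phi(\hat X)$ and
$\hat I^n\to\phi(\hat X)-\hat X$. Since also $\hat Q^n\to\phi(\hat X)$, the
claim follows.
\end{proof}

\begin{remark}[Service times that may vanish]\label{rem:zero}
In the notation of the last proof, the busy time up to $r^2t$ is
$b:=r^2t-r\hat I^n(t)$. The convention of \cite{Bet} replaces $N_d(r^2t)$ in
\eqref{eq:Q} by $\max\{k\ge0:V_k\le b\}$, which equals $N_V(b)$ for all $t\le K$
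once $n$ is large. Since $b/r^2=t+O(1/r)$, Lemma \ref{lem:inv} gives
\[
N_V(b)=b-r\,v(t)+o(r)=r^2t-r\,(\phi(\hat X)-\hat X+v)(t)+o(r)
=r^2t-r\,\delta(t)+o(r).
\]
This is the expansion of $N_d(r^2t)$, so both theorems hold under either
convention.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Under the heavy-traffic condition \eqref{eq:HT} and with service times of
finite variance, the scaling limit of the $\DG$ queue follows pathwise from
Donsker's theorem for two random walks. The walks give the two Brownian
motions, the curvature of the quantile function gives the parabola, and the
maximum in Lindley's recursion gives the reflection. The fixed size of the pool
enters through the factor $n/\Gamma_{n+1}$ in \eqref{eq:a}. It shifts the
relevant arrival epochs by an amount of order $n^{1/6}$, against fluctuations
of order $n^{1/3}$, which explains why no Brownian bridge appears in the limit.

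\begin{thebibliography}{99}

\bibitem{Bet} G.~Bet.
An alternative approach to heavy-traffic limits for finite-pool queues.
\emph{Queueing Systems}, 95:121--144, 2020.
All numbering and comments refer to the version arXiv:1811.09576 of November 2018.

\bibitem{BHL} G.~Bet, R.~van der Hofstad, and J.~S.~H. van Leeuwaarden.
Heavy-traffic analysis through uniform acceleration of queues with diminishing
populations. \emph{Math. Oper. Res.}, 44:821--864, 2019.
Numbering as in arXiv:1412.5329.

\bibitem{Billingsley} P.~Billingsley.
\emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem{Breiman} L.~Breiman. \emph{Probability}. Addison-Wesley, 1968.

\bibitem{Brillinger} D.~R. Brillinger.
An asymptotic representation of the sample distribution function.
\emph{Bull. Amer. Math. Soc.}, 75:545--547, 1969.

\bibitem{CH} P.~Chakraborty and H.~Honnappa.
Strong embeddings for transitory queueing models. arXiv:1906.06740, 2019.

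\bibitem{GH} P.~W. Glynn and H.~Honnappa.
On Gaussian limits and large deviations for queues fed by high intensity
randomly scattered traffic. arXiv:1708.05584, 2017.

\bibitem{GW} P.~W. Glynn and W.~Whitt.
Departures from many queues in series.
\emph{Ann. Appl. Probab.}, 1:546--572, 1991.

\bibitem{Honnappa} H.~Honnappa.
Rare events of transitory queues.
\emph{J. Appl. Probab.}, 54, 2017. arXiv:1705.08410.

\bibitem{HJW} H.~Honnappa, R.~Jain, and A.~R. Ward.
A queueing model with independent arrivals, and its fluid and diffusion limits.
\emph{Queueing Systems}, 80:71--103, 2015.

\bibitem{IW70} D.~L. Iglehart and W.~Whitt.
Multiple channel queues in heavy traffic. I.
\emph{Adv. Appl. Probab.}, 2:150--177, 1970.

\bibitem{IW71} D.~L. Iglehart and W.~Whitt.
The equivalence of functional central limit theorems for counting processes and
associated partial sums. \emph{Ann. Math. Statist.}, 42:1372--1378, 1971.

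\bibitem{KS} I.~Karatzas and S.~E. Shreve.
\emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{Lindley} D.~V. Lindley.
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.}, 48:277--289, 1952.

\bibitem{Louchard} G.~Louchard.
Large finite population queueing systems. The single-server model.
\emph{Stochastic Process. Appl.}, 53:117--145, 1994.

\bibitem{MM} A.~Mandelbaum and W.~A. Massey.
Strong approximations for time-dependent queues.
\emph{Math. Oper. Res.}, 20:33--64, 1995.

\bibitem{Newell} G.~F. Newell.
Queues with time-dependent arrival rates I--III.
\emph{J. Appl. Probab.}, 5, 1968.

\bibitem{Vervaat} W.~Vervaat.
Functional central limit theorems for processes with positive drift and their
inverses. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 23:245--253, 1972.

\bibitem{Whitt} W.~Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.

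\end{thebibliography}
\end{document}
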